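\documentclass[aps,twocolumn,pra]{revtex4-2}
\usepackage{amsmath,amsthm,amssymb,bm,dsfont,braket,hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ov}{ov}
\newcommand{\Id}{\mathds{1}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Hardware-efficient ansatz with a logarithmic lightcone\\ and a barren plateau at exponential depth}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Many-body localization (MBL) has been proposed as a way to keep a gradient of the hardware-efficient ansatz (HEA) constant at every depth.
The argument of [Park, Kang, and Huh, arXiv:2403.04844] rests on the conjecture that a logarithmic lightcone suffices for MBL.
In this paper, we disprove the conjecture in its stated form, which does not restrict the disorder, using a single repeated block of the one-dimensional HEA.
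For every small decay length $\xi$, we give a block on $N$ qubits with independent, site-dependent, and finely tuned angles that has a logarithmic lightcone in every realization.
Its conserved operators have vanishing overlap with local observables away from the two end qubits.
Moreover, at every depth above $e^{16N/\xi}$, each gradient component of a Pauli-$Y$ or $Z$ cost in the middle of the chain has an exponentially small mean square.
We also allow arbitrary $Z$-rotation angles on an infinite chain whose $X$-rotation angles lie below a fixed envelope.
All these blocks have a logarithmic lightcone, but a topologically generic one has no nontrivial quasi-local conserved operator.
Finally, we determine what the lightcone does guarantee for a repeated block.
If the gradient of a Pauli-$Y$ cost is constant at depth one, its mean square averaged over depths up to $T$ is $\Omega(T^{-24\xi})$.
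Our construction shows that this exponent is optimal up to a constant factor for small $\xi$.
\end{abstract}

\maketitle

Variational quantum algorithms solve a problem by tuning the gates of a quantum circuit against a cost function~\cite{cerezo}.
Their main obstacle is the barren plateau, a regime in which gradients are exponentially small in the number of qubits~\cite{mcclean}.
The hardware-efficient ansatz (HEA)~\cite{kandala} is a standard test case, as it is easy to implement but loses its gradients when it is deep and completely random.

A careful choice of the initial parameters can avoid this problem~\cite{zhang,wang,parkkilloran,kulshrestha}.
Most guarantees of this kind use a range of angles that shrinks as the circuit grows.
Many-body localization (MBL) offers a different route~\cite{pkh,cao}.
A localized system has local integrals of motion~\cite{huse}, which retain a memory of the input state forever and can therefore sustain a gradient at any depth.

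Park, Kang, and Huh~\cite{pkh} developed this idea for the HEA.
They argue that their circuit has a logarithmic lightcone, infer that it is in the MBL phase, and compute a constant gradient from the integrals of motion.
The middle step is their Conjecture~1, whose proof they leave open.
The converse implication is known under locality assumptions on the integrals of motion~\cite{kca,mbl26}.
In the direction of the conjecture, Nachtergaele and Reschke~\cite{nr} obtained integrals of motion for Hamiltonian chains from a stronger hypothesis, a lightcone that does not grow at all.
On the other hand, logarithmic spreading without such integrals has been observed numerically in a classical chain~\cite{russomanno}.

In this paper, we show that the conjecture fails for the HEA itself, even when all blocks of the circuit are identical.
Our first result is an explicit ensemble that has a logarithmic lightcone, no local integrals of motion in the bulk, and a barren plateau at all sufficiently large depths.
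Our second result shows that the absence of integrals of motion does not depend on the exact solvability of this ensemble.
Our third result replaces the constant gradient by a power law in the depth, which follows from the lightcone and which our ensemble attains up to a constant factor in the exponent.
Our counterexamples have site-dependent $X$-rotation angles.
They do not settle the behavior of the particular distribution simulated in Ref.~\cite{pkh}, and they do not affect the small-angle theorem proved there.

\textit{Hardware efficient ansatz and its lightcone}.--
One block of the HEA on an open chain of $N=L+1$ qubits, labeled $0,\dots,L$, is
\begin{align}
V=\prod_{j=1}^{L}\mathrm{CZ}_{j-1,j}\prod_{j=0}^{L}e^{-iZ_j\phi_j/2}\prod_{j=0}^{L}e^{-iX_j\vartheta_j/2}. \label{eq:block}
\end{align}
We call the RX angles $\vartheta_j$ the kicks.
A circuit of depth $p$ applies $p$ blocks to $\ket{0^N}$, and the cost $C$ is the expectation value of an observable $O$ in the output state.
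We initialize all blocks with the same angles, so that the output state is $\ket{\psi_p}=V^p\ket{0^N}$.
The $2Np$ angles are still separate variables, and $\partial_{n,m}C$ is the derivative with respect to the $m$-th angle of the $n$-th block.
As in Ref.~\cite{pkh}, a barren plateau means that $\E[(\partial_{n,m}C)^2]$ is exponentially small in $N$ for each $n$ and $m$.

Write $O(t)=V^{-t}OV^t$ for integers $t\geq0$.
A distribution of blocks has a logarithmic lightcone if
\begin{align}
\E\Vert[O_A,O_B(t)]\Vert\leq c_0\,t\,e^{-\mathrm{dist}(A,B)/\xi} \label{eq:cone}
\end{align}
with $c_0\geq1$ and $\xi$ independent of $N$.
Here, $O_A$ and $O_B$ have norm at most one and act on a set $A$ and an interval $B$ with $\mathrm{dist}(A,B)\geq2$.

The property of the MBL phase used in Ref.~\cite{pkh} is that each $Z_j$ has an $N$-independent overlap with a conserved operator $\tau_j$.
To test it, let $\tr=2^{-N}\Tr$ and $\Vert\tau\Vert_2^2=\tr[\tau^\dagger\tau]$, and define
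\begin{align}
\ov(P)=\max\bigl\{|\tr[\tau P]|:[\tau,V]=0,\ \Vert\tau\Vert_2\leq1\bigr\}.
\end{align}
The conjecture predicts that Eq.~\eqref{eq:cone} keeps $\ov(Z_j)$ away from zero.
Note that we do not even require $\tau$ to be quasi-local.

\textit{A barren plateau inside a logarithmic lightcone}.--
Let $L=2^K$ and $\epsilon_k=\exp(-2^{k+1}/\xi)$.
For a nonzero integer $j$, let $\nu(j)$ be the largest $k$ such that $2^k$ divides $j$.
We set $\vartheta_0=\vartheta_L=0$ and draw all other angles independently as
\begin{gather}
\vartheta_j-\epsilon_{\nu(j)}\sim\mathcal{U}_{[0,\epsilon_K^3]}\quad\text{for }0<j<L,\nonumber\\
\phi_j\sim\mathcal{U}_{\{0,\pi\}}\quad\text{for }0\leq j\leq L, \label{eq:ensemble}
\end{gather}
where $\mathcal{U}$ denotes the uniform distribution.
Up to a tiny random shift, the kicks follow the pattern $\epsilon_0,\epsilon_1,\epsilon_0,\epsilon_2,\epsilon_0,\epsilon_1,\epsilon_0,\epsilon_3,\dots$.

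\begin{theorem}\label{thm:main}
Let $0<\xi\leq1/5$, let $L=2^K$ exceed an absolute constant, and draw $V$ from Eq.~\eqref{eq:ensemble}.
For $0<j<L$, put $d_j=\min\{j,L-j\}$.
Let $p\geq e^{16L/\xi}$ be any depth.

(a) Every realization satisfies Eq.~\eqref{eq:cone} with $c_0=8$.

(b) If $O=Y_j$ or $O=Z_j$, then for all $n$ and $m$,
\begin{align}
\E[(\partial_{n,m}C)^2]\leq e^{-d_j/500}.
\end{align}

(c) We have $\E[\ov(Z_j)^2]\leq e^{-d_j/500}$.
In addition, every Pauli string $P\neq\Id$ of weight less than $L/2$ on qubits $1,\dots,L-1$ satisfies
\begin{align}
\E[\ov(P)^2]&=\mathcal{O}(L^{-1/4}),\nonumber\\
\E[\braket{\psi_p|P|\psi_p}^2]&=\mathcal{O}(L^{-1/2}),
\end{align}
with absolute constants.
\end{theorem}

The proof is in Appendices~\ref{app:cone} and~\ref{app:main}.
Parts (a) and (c) contradict the conjecture.
They also show that any fixed number of interior qubits becomes maximally mixed at large depth as $N\to\infty$.
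Part (b) with $j=L/2$ is a barren plateau, although the same cost $O=Y_j$ has a gradient component of magnitude almost one at $p=1$.
Thus the constant gradient also fails, and no other definition of MBL can recover it from the lightcone alone.

The mechanism is as follows.
A qubit with no kick blocks all signals, and every interval contains a kick that is exponentially small in its length.
This gives the lightcone.
However, each weak kick sits between two segments that are mirror images of each other.
They are in resonance, so excitations eventually tunnel across every weak kick.
For RZ angles in $\{0,\pi\}$, the block is a free-fermion unitary~\cite{lsm}, and we prove that its modes are spread evenly over the whole chain.
The main step is to show that the tiny randomness in the kicks makes all $L/2$ mode phases behave independently at depth $e^{\mathcal{O}(L/\xi)}$.
The mean-square gradient is then bounded by a squared $d_j\times d_j$ minor of a random orthogonal matrix, which is exponentially small.

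The two ingredients have earlier counterparts.
Weak links are known to narrow lightcones~\cite{baldwin}, and palindromic potentials are known to exclude localized eigenfunctions of a single particle~\cite{js,hks}.
A single particle can also have continuous spectrum together with logarithmic spreading~\cite{djls}, and Ref.~\cite{dlly} transferred anomalous single-particle transport to a spin chain.
Theorem~\ref{thm:main} differs from these results in three ways.
First, the lightcone holds in operator norm, at every position and in every realization.
Second, part (c) covers all many-body conserved operators, and not only those that are quadratic in the fermions.
Finally, part (b) is exponential in the system size and holds at each large depth, with no time average.

\textit{Generic absence of integrals of motion}.--
One may suspect that the failure is an accident of free fermions.
To exclude this, we consider the infinite chain and allow arbitrary RZ angles.
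Let $\mathcal{K}$ be the set of all sequences $(\vartheta_j,\phi_j)_{j\in\mathbb{Z}}$ with
\begin{align}
0\leq\vartheta_j\leq\epsilon_{\nu(3j+1)},\qquad\phi_j\in\mathbb{R}/2\pi\mathbb{Z}. \label{eq:family}
\end{align}
The argument $3j+1$ never vanishes, so it extends the previous pattern to both directions.
The set $\mathcal{K}$ is compact in the product topology.
Each of its points defines a map $O\mapsto O(1)$ on local operators, which extends to their completion in the norm $\Vert\cdot\Vert_2$.
This completion contains all quasi-local operators.

\begin{theorem}\label{thm:generic}
Let $\xi>0$.
Every block in $\mathcal{K}$ satisfies Eq.~\eqref{eq:cone} with $c_0=8$.
For a dense $G_\delta$ subset of $\mathcal{K}$, the only conserved elements of the completion are the multiples of the identity.
\end{theorem}

The proof is in Appendix~\ref{app:generic}.
In particular, any finite window of angles allowed by Eq.~\eqref{eq:family}, however strongly disordered, can be perturbed arbitrarily little and continued to a chain without integrals of motion.
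The genericity is topological, and the subset may have measure zero.

The category argument follows Simon's method for singular continuous spectrum~\cite{simon}.
The closest many-body result is that of Kloss et al.~\cite{kloss}, who ruled out localization in chains with a mirror-type symmetry under the assumption of a nondegenerate spectrum.
Here we prove the nondegeneracy for almost all mirror-symmetric HEA blocks, and we combine mirrors at all scales while keeping the lightcone.

\textit{Gradient guaranteed by the lightcone}.--
We now ask how much of the claimed gradient survives.
Let $O=Y_j$.
For the circuit of depth $p$, let $G_p$ be the mean square of the derivative with respect to the RX angle on qubit $j$ in the last block.
This is the component studied in Ref.~\cite{pkh}.
At depth one,
\begin{align}
G_1=\E\Bigl[\cos^2\phi_j\prod_{|l-j|\leq1}\cos^2\vartheta_l\Bigr],
\end{align}
which is a constant for weak kicks and, for example, uniform RZ angles.

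\begin{theorem}\label{thm:lower}
Let any distribution of blocks on an open chain satisfy Eq.~\eqref{eq:cone}, and let the circuit repeat one sampled block.
Then for all $N$ and all integers $T\geq1$,
\begin{align}
\frac1T\sum_{p=1}^{T}G_p\geq c_1T^{-24\xi},\qquad c_1=\frac{G_1^4}{2^{56}c_0^2}. \label{eq:lower}
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:lower}.
For $\xi<1/24$, the exponent improves on the bound $G_1/T$ given by the first term alone.

Theorems~\ref{thm:main} and~\ref{thm:lower} show each other to be optimal up to constants in the exponents.
In one direction, take $\xi\leq1/5$, the ensemble in Eq.~\eqref{eq:ensemble}, $j=L/2$, and $T=\lceil e^{32L/\xi}\rceil$.
Then $G_1\geq0.99$ and $c_0=8$.
Since $G_p\leq1$, the average in Eq.~\eqref{eq:lower} is at most
\begin{align}
e^{-16L/\xi}+e^{-L/1000}\leq2T^{-\xi/33000}.
\end{align}
Hence the best exponent in Eq.~\eqref{eq:lower} is $\Theta(\xi)$.

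In the other direction, let $\xi\leq1/48$ and $c_1=\Omega(1)$, and suppose that $G_p\leq e^{-cN}$ for all $p\geq p_*$.
Choose $T=\lfloor(c_1e^{cN}/2)^{1/(24\xi)}\rfloor$.
Equation~\eqref{eq:lower} gives $2e^{-cN}\leq p_*/T+e^{-cN}$, and thus $p_*\geq Te^{-cN}=e^{\Omega(N/\xi)}$.
A permanent barren plateau therefore cannot begin substantially earlier than in Theorem~\ref{thm:main}.

\textit{Conclusion and outlook}.--
We showed that a logarithmic lightcone implies neither local integrals of motion nor the absence of barren plateaus at all depths.
For a repeated block, it guarantees a depth-averaged mean-square gradient of order $T^{-\Theta(\xi)}$, and no more in general.

A narrower lightcone does not help.
The proofs of Theorems~\ref{thm:main}(b,c) and~\ref{thm:generic} work for any positive sequence with $\epsilon_0\leq10^{-4}$ and $\epsilon_{k+1}\leq\epsilon_k^2$, with the depth condition $p\geq\epsilon_K^{-8}$.
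The exponential in Eq.~\eqref{eq:cone} can thus be replaced by any positive function of the distance.

Our examples rely on precise resonances between distant regions, and they are not drawn from identically distributed disorder with a bounded density.
They show that a valid version of the conjecture needs an additional hypothesis that excludes such resonances.
It also remains to close the large gap between the constants in our two exponents.

\onecolumngrid
\appendix

\section{Logarithmic lightcone from weak kicks}\label{app:cone}

In this section, we prove Theorem~\ref{thm:main}(a) and the first claim of Theorem~\ref{thm:generic}.

Suppose that $\vartheta_j=0$.
Then $V$ is a product of a unitary on qubits $\leq j$ and a unitary on qubits $\geq j$.
Both are diagonal on qubit $j$, so they commute.
Consequently, if $\vartheta_j=\vartheta_{j'}=0$ and $B$ lies strictly between $j$ and $j'$, then $O_B(t)$ is supported on $[j,j']$ for all $t$ and commutes with $Z_j$ and $Z_{j'}$.

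Let $d=\mathrm{dist}(A,B)\geq2$, and choose $k$ with $2^k\leq d-1<2^{k+1}$.
Among any $d-1$ consecutive integers, there is one with $2^k\mid j$ and one with $2^k\mid3j+1$.
Thus, in both Eq.~\eqref{eq:ensemble} and Eq.~\eqref{eq:family}, the $d-1$ sites next to $B$ on either side contain a kick of size at most $2\epsilon_k$.
If the chain ends earlier on one side, then $A$ has no site there and we ignore that side.

Let $V'$ be the block with these at most two kicks set to zero.
Then $\Vert V-V'\Vert\leq2\epsilon_k$, and $V'^{-t}O_BV'^t$ commutes with $O_A$.
Therefore,
\begin{align}
\Vert[O_A,O_B(t)]\Vert\leq2\Vert O_B(t)-V'^{-t}O_BV'^t\Vert\leq4t\Vert V-V'\Vert\leq8t\epsilon_k\leq8te^{-d/\xi},
\end{align}
where the last step uses $2^{k+1}\geq d$.

\section{Barren plateau and absence of integrals of motion in the explicit ensemble}\label{app:main}

This section proves Theorem~\ref{thm:main}(b,c).
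We only use $\epsilon_0\leq10^{-4}$ and $0<\epsilon_{k+1}\leq\epsilon_k^2$.
We set $g=\epsilon_K$, so that $g\leq10^{-4L}$, and the condition on the depth reads $p\geq g^{-8}$.
The vector of kicks $\bm\vartheta$ is uniform in a box of side $g^3$ with one corner at $\vartheta^0_j=\epsilon_{\nu(j)}$.
We write $[L]=\{1,\dots,L\}$ and denote the standard basis of $\mathbb{C}^L$ by $\{e_b\}$.

\subsection{Converting the block to two chains of Majorana operators}

We first remove the RZ angles.
Define
\begin{align}
V_0=JR_X,\qquad J=\prod_{b=1}^Le^{i\pi Z_{b-1}Z_b/4},\qquad R_X=\prod_{j=1}^{L-1}e^{-iX_j\vartheta_j/2}.
\end{align}
Since $\mathrm{CZ}_{b-1,b}=e^{i\pi(1-Z_{b-1})(1-Z_b)/4}$, the block $V$ equals $\prod_{j=1}^{L-1}Z_j^{r_j}V_0$ with $r_j=1-\phi_j/\pi$, up to a unitary function of $Z_0$ and $Z_L$.
Such a function commutes with all gates and all operators on interior qubits, so it does not affect their evolution.

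For $x\in\{0,1\}^N$, let $X^x=\prod_jX_j^{x_j}$.
Then $X^xV_0X^x$ has the same form, with $r_j=x_{j-1}+x_{j+1}\bmod2$.
The map $x\mapsto r$ is linear and onto, so a uniform $x$ gives a uniform $r$.
For a Pauli string $P$ on interior qubits, we obtain
\begin{align}
V^{-t}PV^t=\pm X^xV_0^{-t}PV_0^tX^x,
\end{align}
with a sign independent of $t$.
We may thus replace $V$ by $V_0$, and $\ket{0^N}$ by a uniformly random basis state $\ket{x}$.
From now on, $P(t)$ denotes the evolution under $V_0$.
For an operator with Pauli expansion $W=\sum_QW_QQ$, we have
\begin{align}
\E_x|\braket{x|W|x}|^2=\sum_{Q\text{ diagonal}}|W_Q|^2. \label{eq:diag}
\end{align}

Next, for $b\in[L]$, define $\mathsf{l}_b=X_0\cdots X_{b-2}Y_{b-1}$ and $\mathsf{r}_b=X_0\cdots X_{b-1}Z_b$.
Together with $Z_0$, these are $2L+1$ of the $2N$ Jordan--Wigner Majorana operators.
They satisfy $Z_{b-1}Z_b=i\mathsf{l}_b\mathsf{r}_b$ and $X_j=i\mathsf{r}_j\mathsf{l}_{j+1}$.
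It follows that
\begin{gather}
J^\dagger\mathsf{l}_bJ=-\mathsf{r}_b,\qquad J^\dagger\mathsf{r}_bJ=\mathsf{l}_b,\\
R_X^\dagger\mathsf{r}_jR_X=\cos\vartheta_j\,\mathsf{r}_j+\sin\vartheta_j\,\mathsf{l}_{j+1},\qquad
R_X^\dagger\mathsf{l}_{j+1}R_X=\cos\vartheta_j\,\mathsf{l}_{j+1}-\sin\vartheta_j\,\mathsf{r}_j,
\end{gather}
while $R_X$ commutes with $\mathsf{l}_1$ and $\mathsf{r}_L$.
Choose signs $s_b$ with $s_js_{j+1}=(-1)^{j+1}$.
Let $(\gamma_b,\gamma_b')=s_b(\mathsf{r}_b,\mathsf{l}_b)$ for odd $b$ and $(\gamma_b,\gamma'_b)=s_b(\mathsf{l}_b,-\mathsf{r}_b)$ for even $b$.
In vector notation, the relations above give
\begin{align}
\gamma(1)=R_{\rm e}\gamma',\qquad\gamma'(1)=-R_{\rm o}\gamma,\qquad
R_{\rm e/o}=\exp\Bigl(\sum_{j\text{ even/odd}}\vartheta_jE_j\Bigr),\qquad E_j=e_je_{j+1}^T-e_{j+1}e_j^T.
\end{align}
Iterating, we obtain $\gamma(p)=\pm M_p\chi$ and $\gamma'(p)=\pm M_p'\chi'$.
Here, $M_p=R_{\rm e}R_{\rm o}R_{\rm e}\cdots$ and $M'_p=R_{\rm o}R_{\rm e}R_{\rm o}\cdots$ have $p$ factors each, and $(\chi,\chi')$ is $(\gamma,\gamma')$ for even $p$ and $(\gamma',\gamma)$ for odd $p$.
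Both matrices have the form
\begin{align}
M=Sw^tS',\qquad w=R_{\rm e}R_{\rm o},\qquad S\in\{\Id,R_{\rm o}\},\quad S'\in\{\Id,R_{\rm e}\},\quad t\geq p/2-1\geq g^{-7}. \label{eq:M}
\end{align}

For $A\subseteq[L]$, let $\gamma_A$ be the ordered product of $\gamma_b$ over $b\in A$.
Let $M[A,B]$ be the submatrix with rows $A$ and columns $B$.
Since $M_p$ and $M_p'$ are orthogonal,
\begin{align}
\gamma_A(p)=\pm\sum_{|B|=|A|}\det M_p[A,B]\,\chi_B,\qquad
\gamma'_{A'}(p)=\pm\sum_{|B'|=|A'|}\det M'_p[A',B']\,\chi'_{B'}. \label{eq:minors}
\end{align}
Up to phases, the operators $Z_0^s\chi_B\chi'_{B'}$ with $s\in\{0,1\}$ are distinct Pauli strings.
Because $Z_{b-1}Z_b\propto\gamma_b\gamma'_b$, such a string is diagonal exactly when $B=B'$.
Our task is therefore to bound
\begin{align}
\mu(M,A):=\max_{|B|=|A|}\bigl(\det M[A,B]\bigr)^2.
\end{align}

\subsection{Extended modes from mirror symmetry}

We call the smallest distance between two eigenvalues, counted with multiplicity, the gap of a matrix.
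We use three standard facts for a normal matrix $W$~\cite{kato}.

(F1) Every eigenvalue of $W+Y$ lies in the union of the closed discs of radius $\Vert Y\Vert$ around the eigenvalues of $W$.
Each connected component of this union contains equally many eigenvalues of $W$ and of $W+Y$.

(F2) If $W$ has gap $\Delta\geq4\Vert Y\Vert$, corresponding unit eigenvectors of $W$ and $W+Y$ differ by at most $2\Vert Y\Vert/\Delta$ for a suitable choice of phases.
Indeed, the perturbed eigenvalue is at distance at least $3\Delta/4$ from the other eigenvalues of $W$, so the orthogonal component of its eigenvector has norm at most $4\Vert Y\Vert/(3\Delta)$.

(F3) In an analytic family of normal matrices with gap at least $\Delta$, eigenvalues $\lambda$ and their projectors $\Pi$ are analytic, with $\partial\lambda=\Tr[\Pi\,\partial W]$ and $\Vert\partial\Pi\Vert\leq2\Vert\partial W\Vert/\Delta$.

\begin{lemma}\label{lm:flat}
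At $\bm\vartheta=\bm\vartheta^0$, the matrix $w$ has gap at least $4g$, and each unit eigenvector $\psi$ satisfies $|\psi(b)|\leq1.01L^{-1/2}$ for all $b$.
\end{lemma}
\begin{proof}
Conjugation by $\mathrm{diag}(i^b)$ replaces $E_j$ by $i\sigma_j$, where $\sigma_j=e_je_{j+1}^T+e_{j+1}e_j^T$.
It preserves the eigenvalues and the moduli of the eigenvector entries.
Let $w_k$ be the resulting matrix for length $2^k$, with $k\geq1$.
The reversal of coordinates maps the link $j$ to $2^k-j$, which has the same parity and the same value of $\nu$.
Hence it commutes with $w_k$.

We prove by induction that $w_k$ has gap at least $\Delta_k:=2^{-k}\epsilon_{k-1}$ and that its unit eigenvectors satisfy
\begin{align}
\bigl|2^{k/2}|\psi(b)|-1\bigr|\leq\delta_k:=\sum_{l=1}^{k-1}2^{1+3l/2}\epsilon_{l-1}.
\end{align}
Since $\epsilon_{l-1}\leq10^{-4l}$, we have $\delta_k\leq0.01$ and $\Delta_k\geq4\epsilon_k$ for all $k$.
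For $k=1$, the eigenvalues are $e^{\pm i\epsilon_0}$ and the eigenvectors are $(1,\pm1)/\sqrt2$, as required.

For the induction step, let $n=2^k$.
Then $w_{k+1}=e^{i\epsilon_k\sigma_n}(w_k\oplus w_k)$.
On vectors $(\psi,\pm\psi^{\rm rev})/\sqrt2$, where $\psi^{\rm rev}$ is the reversal of $\psi$, this matrix acts by $\psi\mapsto W(\pm\epsilon_k)\psi$ with
\begin{align}
W(s)=\exp(is\,e_ne_n^T)\,w_k.
\end{align}
For $|s|\leq\epsilon_k$, we have $\Vert W(s)-w_k\Vert\leq\epsilon_k$.
By (F2), each eigenvector $\psi_s$ of $W(s)$ is within $2\epsilon_k/\Delta_k\leq2^{k+1}\epsilon_{k-1}$ of an eigenvector of $w_k$.
Thus $|2^{k/2}|\psi_s(b)|-1|\leq\delta_{k+1}$, which proves the claim on the entries.

By (F3), the corresponding eigenphase has derivative $|\psi_s(n)|^2\in[0.98\cdot2^{-k},1]$.
The two eigenvalues of $w_{k+1}$ that descend from one eigenvalue of $w_k$ are therefore at least $2^{-k}\epsilon_k$ apart.
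All other pairs are at least $\Delta_k-2\epsilon_k\geq2\epsilon_k$ apart.
This completes the induction, and $\Delta_K\geq4g$ gives the lemma.
\end{proof}

Throughout the box, $w$ is within $2g^3$ of its value at $\bm\vartheta^0$, so its gap is at least $g$.
It is a real orthogonal matrix of even size with determinant one and simple spectrum, and hence has no real eigenvalue.
We write its eigenvalues as $e^{i\omega_l}$ for $l=\pm1,\dots,\pm L/2$, with $\omega_{-l}=-\omega_l$ and projectors $\Pi_{-l}=\overline{\Pi_l}$.

\subsection{Independence of the mode phases at large depth}

We next show that no linear combination of $\omega_1,\dots,\omega_{L/2}$ is stationary in the kicks.
The triangular splitting in the proof is borrowed from the theory of Toda flows~\cite{toda}.

\begin{lemma}\label{lm:slope}
For $\bm k\in\mathbb{R}^{L/2}$, let $h=\sum_{l\geq1}k_l\omega_l$ and $\partial_j=\partial/\partial\vartheta_j$.
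At every point of the box,
\begin{align}
\max_j|\partial_jh|\geq\frac{g\Vert\bm k\Vert_\infty}{16L^{3/2}},\qquad
\max_{i,j}|\partial_i\partial_jh|\leq\frac{2L\Vert\bm k\Vert_\infty}{g}.
\end{align}
\end{lemma}
\begin{proof}
Let $F=i\sum_{l\geq1}k_l(\Pi_l-\Pi_{-l})$.
This matrix is real and antisymmetric, commutes with $w$, and has norm $\Vert\bm k\Vert_\infty$.
Since $\partial_jw$ equals $E_jw$ or $wE_j$, (F3) gives $\partial_j\omega_l=-i\Tr[\Pi_lE_j]$.
Therefore,
\begin{align}
\partial_jh=-\tfrac12\Tr[FE_j]=F_{j,j+1}.
\end{align}
The bound on the second derivatives now follows from $\Vert\partial_i\Pi_l\Vert\leq2/g$.

Let $f=\max_j|F_{j,j+1}|$, and let a subscript $+$ denote the strictly upper triangular part of a matrix.
As $F$ commutes with $w$, we can define $\hat F:=R_{\rm o}FR_{\rm o}^{-1}=R_{\rm e}^{-1}FR_{\rm e}$.
The matrix $R_{\rm o}$ is block diagonal, so conjugation by it commutes with taking the strictly block-upper-triangular part.
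It also fixes the diagonal blocks of $F$, which are multiples of the generators $E_j$.
Hence, for both $F$ and $\hat F$, the strictly upper triangular part differs from the strictly block-upper-triangular part by $\sum_{j\text{ odd}}F_{j,j+1}e_je_{j+1}^T$, whose norm is at most $f$.
This gives $\Vert R_{\rm o}F_+R_{\rm o}^{-1}-\hat F_+\Vert\leq2f$.
The same argument with the blocks of $R_{\rm e}$ gives $\Vert R_{\rm e}^{-1}F_+R_{\rm e}-\hat F_+\Vert\leq2f$.
Combining the two, we have
\begin{align}
\Vert[w,F_+]\Vert\leq4f.
\end{align}

Write $F_+=D+Y$, where $D$ and $Y$ are the diagonal and off-diagonal parts in the eigenbasis of $w$.
Comparing Frobenius norms entry by entry in this basis yields $\Vert Y\Vert\leq4\sqrt Lf/g$.
The matrix $D$ is normal, while all eigenvalues of $F_+$ are zero.
By (F1), the $L$ discs of radius $\Vert Y\Vert$ around the eigenvalues of $D$ form a connected set that contains zero.
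Thus $\Vert D\Vert\leq(2L-1)\Vert Y\Vert$.
Since $F=F_+-F_+^T$, we conclude that $\Vert\bm k\Vert_\infty\leq2\Vert F_+\Vert\leq4L\Vert Y\Vert\leq16L^{3/2}f/g$.
\end{proof}

\begin{lemma}\label{lm:fourier}
For every nonzero $\bm k\in\mathbb{Z}^{L/2}$ and every $t\geq g^{-7}$, we have $|\E\exp(it\sum_{l\geq1}k_l\omega_l)|\leq g^2$.
\end{lemma}
\begin{proof}
Let $\lambda=g\Vert\bm k\Vert_\infty/(32L^{3/2})$.
By Lemma~\ref{lm:slope}, there is a $j$ with $|\partial_jh(\bm\vartheta^0)|\geq2\lambda$, and $\partial_jh$ varies over the box by at most $2L^2g^2\Vert\bm k\Vert_\infty\leq\lambda$.
Hence $|\partial_jh|\geq\lambda$ and $g^3|\partial_j^2h|\leq\lambda$ throughout the box.
Fix the other kicks and integrate by parts in $\vartheta_j$ over its interval of length $g^3$.
This gives
\begin{align}
\Bigl|g^{-3}\int e^{ith}\,d\vartheta_j\Bigr|\leq\frac{1}{tg^3}\Bigl(\frac2\lambda+\frac{g^3\max|\partial_j^2h|}{\lambda^2}\Bigr)\leq\frac{96L^{3/2}}{tg^4}\leq g^2.
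\end{align}
Averaging over the other kicks proves the lemma.
\end{proof}

\subsection{Bounding the minors}

\begin{lemma}\label{lm:minor}
Let $M$ be as in Eq.~\eqref{eq:M}, and let $n=\min\{|A|,L-|A|\}\geq1$.
If $L$ exceeds an absolute constant, then $\E\mu(M,A)\leq e^{-n/500}$ and $\E\mu(M,A)=\mathcal{O}(L^{-1/2})$.
\end{lemma}
\begin{proof}
Complementary minors of an orthogonal matrix have equal moduli, so we may assume $|A|=n\leq L/2$.
Let $P_A$ project onto the coordinates in $A$, and let $q_b=\Vert P_AMe_b\Vert^2\leq1$.
Hadamard's inequality gives
\begin{align}
\mu(M,A)\leq\max_bq_b^n. \label{eq:hadamard}
\end{align}
We bound the moments $\E q_b^m$ for integers $1\leq m\leq L/2$ in three steps.

First, we freeze the eigenvectors.
Let $\psi_l$ be the unit eigenvectors of $w$, and let $u_l=S\psi_l$ and $v_l=S'^T\psi_l$, all evaluated at $\bm\vartheta^0$.
These are two orthonormal bases.
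The matrices $S$ and $S'$ rotate disjoint pairs of coordinates by angles at most $\epsilon_0$, so Lemma~\ref{lm:flat} gives $|u_l(b)|^2,|v_l(b)|^2\leq1.1/L$.
For $\bm\alpha\in\mathbb{R}^{L/2}$, set $\alpha_{-l}=-\alpha_l$ and
\begin{align}
\widetilde M(\bm\alpha)=\sum_le^{i\alpha_l}u_lv_l^\dagger,\qquad y(\bm\alpha)=\Vert P_A\widetilde M(\bm\alpha)e_b\Vert\leq1.
\end{align}
By (F3), each $\Pi_l$ varies over the box by at most $2Lg^2$, while $S$ and $S'$ vary by at most $g^3$.
Thus $\Vert M-\widetilde M(t\bm\omega)\Vert\leq3L^2g^2$, and $|q_b^m-y(t\bm\omega)^{2m}|\leq3L^3g^2\leq g$.

Second, we replace $t\bm\omega$ by a uniform point $\bm\alpha$ of $[0,2\pi]^{L/2}$.
The function $y^{2m}$ is a trigonometric polynomial bounded by one, so its Fourier coefficients have modulus at most one.
Its frequencies satisfy $\Vert\bm k\Vert_1\leq2m\leq L$, and there are at most $2^{L/2}\binom{3L/2}{L/2}\leq4^L$ such vectors.
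By Lemma~\ref{lm:fourier}, the replacement changes the expectation value by at most $4^Lg^2\leq g$.

Third, we use concentration of measure.
For uniform $\bm\alpha$, the $L$ functions $e^{i\alpha_l}$ are orthonormal.
Hence
\begin{align}
\E y^2=\sum_l|v_l(b)|^2\Vert P_Au_l\Vert^2\leq\frac{1.1n}{L},\qquad
|y(\bm\alpha)-y(\bm\alpha')|^2\leq\frac{2.2}{L}\Vert\bm\alpha-\bm\alpha'\Vert_2^2.
\end{align}
A $\Lambda$-Lipschitz function of independent standard Gaussians exceeds its mean by $\delta$ with probability at most $e^{-\delta^2/(2\Lambda^2)}$~\cite{blm}.
A uniform angle is the image of a standard Gaussian under $2\pi$ times its distribution function, which is $\sqrt{2\pi}$-Lipschitz.
We may therefore take $\Lambda^2=14/L$.

Altogether, for every $\delta>0$,
\begin{align}
\E\max_bq_b^m\leq L\Bigl[\bigl(\sqrt{1.1n/L}+\delta\bigr)^{2m}+e^{-\delta^2L/28}+2g\Bigr]. \label{eq:moment}
\end{align}
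For $m=L/2$ and $\delta=0.2$, the right-hand side is at most $4Le^{-L/700}$, which is below $e^{-L/1000}$ for large $L$.
Jensen's inequality with the exponent $2n/L\leq1$ and Eq.~\eqref{eq:hadamard} prove the first claim.

The first claim implies the second when $n\geq\sqrt L$.
For $n<\sqrt L$, take $m=\lceil\ln L\rceil$ and $\delta=L^{-1/4}$.
For large $L$, the right-hand side of Eq.~\eqref{eq:moment} is then at most $2L(5L^{-1/2})^m$.
Taking the $m$-th root gives $\E\mu(M,A)\leq\E\max_bq_b=\mathcal{O}(L^{-1/2})$.
\end{proof}

\subsection{Gradients, overlaps, and expectation values}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We treat the three kinds of parameters separately.

For the RZ angles, consider the original circuit and the antiunitary operator given by $Z^{\otimes N}$ times complex conjugation.
It fixes $\ket{0^N}$, $Y_j$, $Z_j$, and all CZ and RX gates, and it negates all RZ angles.
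The cost is thus an even function of the vector of RZ angles, and it is $2\pi$-periodic in each of them.
It is therefore also even about any point with entries in $\{0,\pi\}$, and all RZ derivatives vanish there.

For the RX angle on qubit $m$ in block $n$, the derivative is the expectation value of
\begin{align}
W=\tfrac i2[X_m(n-1),O(p)]
\end{align}
in the input state.
If $m\in\{0,L\}$, we evaluate this expression in the original circuit.
There $W$ anticommutes with the conserved operator $Z_m$, so the derivative vanishes.

It remains to consider $0<m<L$.
Up to phases, $Z_j$ equals $Z_0\gamma_{[j]}\gamma'_{[j]}$, and $X_j$ equals $\gamma_j\gamma_{j+1}$ for odd $j$ and $\gamma'_j\gamma'_{j+1}$ for even $j$.
Hence both choices of $O$ satisfy $O\propto Z_0\gamma_A\gamma'_{A'}$ with $|A|=|A'|=j$.
The operator $X_m(n-1)$ is quadratic in only one of the two families $\chi$ and $\chi'$.
Suppose that it is $\chi'$.
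Then $X_m(n-1)$ commutes with $Z_0$ and $\gamma_A(p)$, and up to a phase,
\begin{align}
W=Z_0\,\gamma_A(p)\sum_Ba_B\chi'_B,\qquad\text{where}\quad\sum_Ba_B\chi'_B=\tfrac i2[X_m(n-1),\gamma'_{A'}(p)].
\end{align}
The last operator has norm at most one, so $\sum_B|a_B|^2\leq1$.
Equations~\eqref{eq:diag} and~\eqref{eq:minors} give
\begin{align}
\E_x|\braket{x|W|x}|^2=\sum_{|B|=j}(\det M_p[A,B])^2|a_B|^2\leq\mu(M_p,A).
\end{align}
In the other case, the same argument gives the bound $\mu(M'_p,A')$.
Averaging over the kicks with Lemma~\ref{lm:minor} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Any Pauli string on interior qubits is a product of $X_j$'s and $Z_j$'s up to a phase, so $P\propto Z_0^s\gamma_A\gamma'_{A'}$.
We have $\gamma_{[L]}\propto X_1X_3\cdots X_{L-1}$ and $\gamma_{[L]}\gamma'_{[L]}\propto Z_0Z_L$.
Thus, if both $A$ and $A'$ belong to $\{\emptyset,[L]\}$, then $P$ is the identity or has weight $L/2$.
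Both cases are excluded, so Lemma~\ref{lm:minor} applies to at least one of $\mu=\mu(M_p,A)$ and $\mu'=\mu(M'_p,A')$.

The squared coefficients in each sum of Eq.~\eqref{eq:minors} add up to one.
Equation~\eqref{eq:diag} then gives $\E_x\braket{x|P(p)|x}^2\leq\min\{\mu,\mu'\}$, which proves the bound on the expectation value.

Finally, $\ov(P)$ is the norm of the orthogonal projection of $P$ onto the operators that commute with $V$.
This projection is the time average, so
\begin{align}
\ov(P)^2=\lim_{T\to\infty}\frac1T\sum_{p<T}\tr[P\,P(p)].
\end{align}
Each term is a single Pauli coefficient of $P(p)$, and has modulus at most $\sqrt{\mu\mu'}$ by Eq.~\eqref{eq:minors}.
Dominated convergence and the Cauchy--Schwarz inequality give $\E\ov(P)^2\leq\sup_{p\geq g^{-8}}\sqrt{\E\mu\,\E\mu'}$.
This is $\mathcal{O}(L^{-1/4})$ in general, and at most $e^{-d_j/500}$ for $P=Z_j$.
\end{proof}

\section{Generic blocks with arbitrary RZ angles}\label{app:generic}

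In this section, we complete the proof of Theorem~\ref{thm:generic}.
No mapping to fermions is used.

\subsection{Mirror-symmetric blocks have simple spectrum}

\begin{lemma}\label{lm:simple}
Consider HEA blocks on an open chain of $2m+1$ qubits whose angles are symmetric about the central qubit.
For Lebesgue almost all such angles, the block has simple spectrum.
\end{lemma}
\begin{proof}
The discriminant of the characteristic polynomial is analytic in the angles.
As in Ref.~\cite{klw}, it is thus enough to find one example.
We build it by attaching weakly kicked qubits one at a time.

\emph{Perturbation formula.}
Let $U_0$ and $U_1$ be unitaries on the same space, each with simple spectrum.
Write $U_0\ket{u_\alpha}=\lambda_\alpha\ket{u_\alpha}$ and $U_1\ket{v_\beta}=\mu_\beta\ket{v_\beta}$.
Add one qubit and define
\begin{align}
W(a,s)=(U_0\oplus aU_1)\,e^{-isX},\qquad|a|=1, \label{eq:attach}
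\end{align}
where the direct sum runs over the value of the new qubit and $X$ acts on that qubit.
Suppose that $a\neq\lambda_\alpha/\mu_\beta$ for all $\alpha$ and $\beta$.
For small $s$, the eigenvalues and the eigenvectors $(\psi_0,\psi_1)$ are then analytic in $s$ and in the phase of $a$.
Solving the eigenvalue equation order by order, the branch starting at $(u_\alpha,0)$ has
\begin{align}
\psi_1=-is\frac{aU_1}{\lambda_\alpha-aU_1}\ket{u_\alpha}+\mathcal{O}(s^2),\qquad
\log\frac{\lambda_\alpha(s)}{\lambda_\alpha}=-\frac{s^2}{2}\sum_\beta\rho_{\alpha\beta}(a)+\mathcal{O}(s^3), \label{eq:pert0}
\end{align}
and the branch starting at $(0,v_\beta)$ has
\begin{align}
\psi_0=-is\frac{U_0}{a\mu_\beta-U_0}\ket{v_\beta}+\mathcal{O}(s^2),\qquad
\log\frac{\mu_\beta(s)}{a\mu_\beta}=\frac{s^2}{2}\sum_\alpha\rho_{\alpha\beta}(a)+\mathcal{O}(s^3). \label{eq:pert1}
\end{align}
Here, $\lambda_\alpha(s)$ and $\mu_\beta(s)$ are the eigenvalues, and
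\begin{align}
\rho_{\alpha\beta}(a)=|\braket{v_\beta|u_\alpha}|^2\,\frac{\lambda_\alpha+a\mu_\beta}{\lambda_\alpha-a\mu_\beta}.
\end{align}

\emph{Regular pairs.}
Call $(U_0,U_1)$ regular if it satisfies the following two conditions.
\begin{enumerate}
\item[(i)] $\prod_\alpha\lambda_\alpha^{k_\alpha}\prod_\beta\mu_\beta^{l_\beta}\neq1$ for all integers $k_\alpha,l_\beta$, not all zero, with $\sum_\alpha k_\alpha=\sum_\beta l_\beta=0$.
\item[(ii)] $\braket{v_\beta|u_\alpha}\neq0$ for all $\alpha$ and $\beta$.
\end{enumerate}
Regularity does not depend on global phases.
Condition (i) implies that both spectra are simple.
After squaring, it also implies that the numbers $\pm\lambda_\alpha/\mu_\beta$ are all distinct.

We claim that for each $m$, there is a block $U$ on qubits $1,\dots,m$ such that $(U,Z_mU)$ is regular.
We start the induction at $m=0$ with the scalars $U_0=U_1=1$.
Given a regular pair $(U_0,U_1)=(U,Z_mU)$, attach qubit $m+1$ with kick $2s$ and RZ angle $\phi$.
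Up to a global phase, the new pair is $(W(a,s),W(-a,s))$ with $a=e^{i\phi}$.
Restrict $a$ to a small closed arc that avoids all $\pm\lambda_\alpha/\mu_\beta$, and restrict $s$ to a small interval around zero.
Conditions (i) and (ii) require that countably many analytic functions of $(\phi,s)$ be nonzero.
It suffices to show that none of them vanishes identically.

For (i), take a product of the eigenvalues of $W(\pm a,s)$ with exponents $k^\pm_\alpha$ and $l^\pm_\beta$, whose sum is zero for each sign.
By Eqs.~\eqref{eq:pert0} and~\eqref{eq:pert1}, the coefficient of $s^2$ in its logarithm is
\begin{align}
-\frac12\sum_\pm\sum_{\alpha,\beta}(k^\pm_\alpha-l^\pm_\beta)\,\rho_{\alpha\beta}(\pm a).
\end{align}
The rational functions $\rho_{\alpha\beta}(\pm a)$ have distinct poles with nonzero residues.
The sum therefore vanishes identically only if $k^\pm_\alpha=l^\pm_\beta$ for all $\alpha$ and $\beta$, which forces all exponents to be zero.
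Every other product is nonconstant.

For (ii), let $\psi^\pm$ be eigenvectors of $W(\pm a,s)$ with eigenvalues $\lambda^\pm$.
From $W(-a,s)=ZW(a,s)$, we obtain $\lambda^+\braket{\psi^+|\psi^-}=\lambda^-\braket{\psi^+|Z|\psi^-}$.
Thus, if $\braket{\psi^+|\psi^-}=0$, both $\braket{\psi^+_0|\psi^-_0}$ and $\braket{\psi^+_1|\psi^-_1}$ vanish.
There are three cases.
If one branch starts at $u_\alpha$ and the other at $v_\beta$, the term of order $s$ in $\braket{\psi^+_1|\psi^-_1}$ is nonzero, since $\braket{v_\beta|u_\alpha}\neq0$.
If the branches start at $u_\alpha$ and $u_{\alpha'}$, then
\begin{align}
\braket{\psi^+_1|\psi^-_1}=s^2\sum_\beta\frac{a\lambda_\alpha\mu_\beta\braket{u_\alpha|v_\beta}\braket{v_\beta|u_{\alpha'}}}{(\lambda_\alpha-a\mu_\beta)(\lambda_{\alpha'}+a\mu_\beta)}+\mathcal{O}(s^3).
\end{align}
The sum has distinct poles with nonzero residues, so it is not identically zero.
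If they start at $v_\beta$ and $v_{\beta'}$, the same argument applies to $\braket{\psi^+_0|\psi^-_0}$, whose leading coefficient has poles at $\lambda_\alpha/\mu_\beta$ and $-\lambda_\alpha/\mu_{\beta'}$.
This proves the claim.

\emph{Joining two mirror images.}
Take a regular pair on $m$ qubits, and join the chain to its mirror image through a central qubit.
Up to a phase, the resulting block is Eq.~\eqref{eq:attach} with $U_0\otimes U_0$ and $U_1\otimes U_1$ in place of $U_0$ and $U_1$.
It preserves the subspaces that are symmetric and antisymmetric under the exchange of the two halves.
By (i), $U_0\otimes U_0$ and $U_1\otimes U_1$ have simple spectrum in each subspace, so the perturbation formula applies in each of them.

At $s=0$ and for all but finitely many $a$, the only degenerate eigenvalues are $\lambda_\alpha\lambda_{\alpha'}$ with $\alpha\neq\alpha'$ and $a\mu_\beta\mu_{\beta'}$ with $\beta\neq\beta'$.
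Each occurs once in each subspace.
Consider the coefficient of $s^2$ in Eq.~\eqref{eq:pert0} for $\lambda_\alpha\lambda_{\alpha'}$.
In the symmetric subspace, it has a pole at $a=\lambda_\alpha\lambda_{\alpha'}/\mu_\beta^2$, because the squared overlap of the eigenvector with $v_\beta\otimes v_\beta$ is $2|\braket{v_\beta|u_\alpha}\braket{v_\beta|u_{\alpha'}}|^2>0$.
In the antisymmetric subspace, it has no pole there, because $\mu_\beta^2$ is not an eigenvalue of $U_1\otimes U_1$ in that subspace.
The two coefficients thus differ for all but finitely many $a$.
The same holds for $a\mu_\beta\mu_{\beta'}$, using Eq.~\eqref{eq:pert1} and $u_\alpha\otimes u_\alpha$.
For a suitable $a$ and small $s\neq0$, the spectrum is simple.
\end{proof}

\subsection{From mirrors to the absence of conserved operators}

For a nonzero traceless local operator $Q$, let $\overline Q_T=T^{-1}\sum_{t<T}Q(t)$, and define
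\begin{align}
\mathcal{G}_Q=\bigl\{\text{points of }\mathcal{K}\text{ with }\Vert\overline Q_T\Vert_2^2<0.9\Vert Q\Vert_2^2\text{ for some }T\bigr\}.
\end{align}
Each $\overline Q_T$ depends continuously on finitely many angles, so $\mathcal{G}_Q$ is open.

We show that $\mathcal{G}_Q$ is dense.
Take a nonempty open set that only constrains the sites in $[-n,n]$, where $n$ is large enough that this interval contains the support of $Q$.
Choose $k>\max_{|j|\leq n}\nu(3j+1)$, and let $c$ be the first site to the right of $n$ with $2^k\mid3c+1$.
The sites with this divisibility form a residue class modulo $2^k$, so $[-n,n]$ lies strictly between $c-2^k$ and $c$.
For $0<|i|<2^k$, we have $\nu(3(c+i)+1)=\nu(i)$.
The envelope in Eq.~\eqref{eq:family} is therefore symmetric about $c$ on the open interval $I=(c-2^k,c+2^k)$.
By Lemma~\ref{lm:simple}, our open set contains a point with zero kicks at $c\pm2^k$ and with symmetric angles on $I$, such that the open-chain block $W$ on $I$ has simple spectrum.

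At this point, Appendix~\ref{app:cone} shows that $Q(t)$ splits into four sectors of equal dimension, labeled by the values of the qubits $c\pm2^k$.
In each sector, $Q$ evolves under a unitary on $I$, and this unitary is $W$ in the sector $00$.
The reflection $\mathcal{R}$ of $I$ commutes with $W$, so every eigenvector of $W$ is an eigenvector of $\mathcal{R}$.
Hence $Q$ and $(Q+\mathcal{R}Q\mathcal{R})/2$ have the same diagonal in the eigenbasis of $W$, and thus the same infinite-time average.
The operators $Q$ and $\mathcal{R}Q\mathcal{R}$ are traceless with disjoint supports, so they are orthogonal.
The squared norm of the time average is therefore at most $\Vert Q\Vert_2^2/2$ in the sector $00$, and at most $\Vert Q\Vert_2^2$ in the other three.
It follows that $\lim_T\Vert\overline Q_T\Vert_2^2\leq\frac78\Vert Q\Vert_2^2$, and the point belongs to $\mathcal{G}_Q$.

By Baire's theorem, the intersection of $\mathcal{G}_Q$ over a countable dense set of nonzero traceless local operators is a dense $G_\delta$ set.
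Suppose that a point of this set has a conserved element $\tau$ that is not a multiple of the identity.
We may assume $\tr\tau=0$ and $\Vert\tau\Vert_2=1$.
Choose $Q$ from the countable set with $\Vert Q-\tau\Vert_2\leq0.01$.
Time averaging fixes $\tau$ and does not increase the norm, so $\Vert\overline Q_T\Vert_2\geq0.99$ for all $T$.
However, $\Vert\overline Q_T\Vert_2<1.01\sqrt{0.9}<0.96$ for some $T$.
This contradiction proves Theorem~\ref{thm:generic}.

\section{Power-law lower bound on the gradient}\label{app:lower}

In this section, we prove Theorem~\ref{thm:lower}.
We truncate the circuit to its lightcone, as in Ref.~\cite{kca}, and use the fact that a sum of few oscillations cannot be small on average.
Inequalities of this type are classical~\cite{erdelyi}, and we include a proof of the discrete version that we need.

\begin{lemma}\label{lm:sum}
Let $f(t)=\sum_{m=1}^Da_m\lambda_m^t$ with $|\lambda_m|=1$, and suppose that $|f(t)|\leq1$ for all integers $t\geq0$.
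Then for all $T\geq1$,
\begin{align}
\frac1T\sum_{t=0}^{T-1}|f(t)|^2\geq\frac{|f(0)|^4}{4D^2}.
\end{align}
\end{lemma}
\begin{proof}
We may assume $f(0)\neq0$.
For $0<\rho<1$, expand the Blaschke product
\begin{align}
\prod_{m=1}^D\frac{z-\rho\lambda_m}{1-\rho\overline{\lambda_m}z}=\sum_{t\geq0}b_tz^t.
\end{align}
It has modulus one on the unit circle and vanishes at each $\rho\lambda_m$.
Thus $\sum_t|b_t|^2=1$, $|b_0|=\rho^D$, and $\sum_tb_t\rho^tf(t)=0$.
We can then write $f(0)=\sum_t(\delta_{t,0}-\overline{b_0}b_t)\rho^tf(t)$.
The coefficients $\delta_{t,0}-\overline{b_0}b_t$ have squared norm $1-\rho^{2D}\leq D(1-\rho^2)$.
The Cauchy--Schwarz inequality gives
\begin{align}
|f(0)|^2\leq D(1-\rho^2)\sum_{t\geq0}\rho^{2t}|f(t)|^2\leq D(1-\rho^2)\sum_{t<T}|f(t)|^2+D\rho^{2T}.
\end{align}
Choose $\rho^2=e^{-y/T}$ with $y=2D/|f(0)|^2$.
Then $D\rho^{2T}\leq D/y=|f(0)|^2/2$ and $1-\rho^2\leq y/T$, and the claim follows.
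\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $\xi>1/6$, the term $G_1/T$ already gives the bound.
Assume $\xi\leq1/6$.
The derivative at depth $p$ is $f(p-1)$, where $f(t)=\braket{0^N|F(t)|0^N}$.
As computed in Ref.~\cite{pkh},
\begin{align}
F=\tfrac i2[X_j,V^\dagger Y_jV]=-\cos\phi_j\prod_{|l-j|\leq1}(\cos\vartheta_l\,Z_l+\sin\vartheta_l\,Y_l).
\end{align}

For an integer $r\geq3$, let $\Gamma$ be the product of the at most two CZ gates that connect $[j-r,j+r]$ to the rest of the chain.
Write $V=\Gamma V_r$, and define $f_r$ as $f$ with the evolution under $V_r$ and the same operator $F$.
This evolution involves at most $2r+1$ qubits.
Hence $f_r$ satisfies the assumptions of Lemma~\ref{lm:sum} with $D=4^{2r+1}=64\cdot16^{r-1}$, and $f_r(0)=f(0)$.

A telescoping sum gives $\max_{t<T}|f(t)-f_r(t)|\leq\sum_{s<T}\Vert[\Gamma,F(s)]\Vert$.
For any operator $M$, we have $\Vert[\mathrm{CZ}_{a,b},M]\Vert\leq\Vert[Z_a,M]\Vert+\Vert[Z_b,M]\Vert$.
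We also apply the Leibniz rule to the three factors of $F$.
This bounds $\Vert[\Gamma,F(s)]\Vert$ by a sum of at most $24$ terms $\Vert[Z_a,Z_l(s)]\Vert$ and $\Vert[Z_a,Y_l(s)]\Vert$ with $|a-l|\geq r-1$.
By Eq.~\eqref{eq:cone},
\begin{align}
\E\max_{t<T}|f(t)-f_r(t)|\leq12c_0T^2e^{-(r-1)/\xi}.
\end{align}
Jensen's inequality, the triangle inequality, and Lemma~\ref{lm:sum} now yield
\begin{align}
\Bigl(\frac1T\sum_{p=1}^TG_p\Bigr)^{1/2}\geq\E\Bigl(\frac1T\sum_{t<T}f(t)^2\Bigr)^{1/2}\geq\frac{G_1}{2D}-12c_0T^2e^{-(r-1)/\xi}. \label{eq:rms}
\end{align}

We may assume $G_1>0$.
Put $\Lambda=3072c_0T^2/G_1$ and $r=3+\lfloor2\xi\ln\Lambda\rfloor$.
Since $e^{1/(2\xi)}\geq16$ and $r-1\geq2\xi\ln\Lambda$, we have $e^{-(r-1)/\xi}\leq16^{-(r-1)}/\Lambda$.
The last term of Eq.~\eqref{eq:rms} is therefore at most $G_1/(4D)$.
In addition, $D\leq2^{14}\Lambda^{6\xi}$.
Using $12\xi\leq2$, we conclude that
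\begin{align}
\frac1T\sum_{p=1}^TG_p\geq\frac{G_1^2}{16D^2}\geq2^{-32}G_1^2\Lambda^{-12\xi}\geq\frac{G_1^4}{2^{56}c_0^2}\,T^{-24\xi},
\end{align}
which is Eq.~\eqref{eq:lower}.
\end{proof}

\end{document}
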